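# Exact asymptotics of the minimax error for Neumann problems observed through a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of an elliptic Neumann problem with $C^1$ coefficients on a bounded convex domain in $\mathbb R^d$, $d\ge2$, is observed through a Gaussian kernel, with zero-mean noise of root mean square level at most $\varepsilon$. We find the exact asymptotics of the minimax $L^2$-error over all estimates, linear or not. Put $\nu=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If the input lies in the unit ball of $L^2$ and the boundary flux is known, the error is equivalent to $\Lambda_1\nu^{-2}$. If the flux is also uncertain in $L^2$, and the boundary is smooth (in the plane, finitely many corners are allowed), it is equivalent to $\Lambda_0\nu^{-3/2}$. Both constants are given by the velocities of ellipses inscribed in the domain, and only ellipses touching the boundary contribute to $\Lambda_0$. A linear estimate attains both limits.

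## 1. Introduction

In this paper we determine how accurately the solution of a Neumann problem can be recovered from noisy observations of its Gaussian blur. The state $\varphi$ solves
$$N\varphi:=-\operatorname{div}(A\nabla\varphi)+\mu\varphi=f_1\ \text{ in }\Omega,\qquad A\nabla\varphi\cdot\mathbf n=f_0\ \text{ on }\partial\Omega,$$
where $\Omega$ is bounded and convex, and the data are bounded in $L^2$ but otherwise unknown. One observes $y(t)=c(t)K\varphi+\eta(t)$. Here $K$ has a Gaussian kernel, and $\eta$ is a zero-mean process of bounded mean energy.

This is the example on which Zhuk and Nakonechnii [1] test their minimax estimates, with $\Omega$ a square and $f_0=0$. Their convergence theorems require an observation operator which is bounded below and, as they point out, do not apply to a compact $K$. They give no rate for this case, and suggest that $N$ may accelerate the convergence by acting as a preconditioner. We ask what the best possible convergence is, and what it costs not to know the flux $f_0$.

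Logarithmic rates for Gaussian deconvolution go back at least to Fan [2]. Exact constants are known when the Fourier transform diagonalises both the kernel and the a priori class [3, 4]. Compact support improves the rate to a power of $\log\log/\log$; see Meister [5], and Wu and Yang [6]. Logarithmic stability and instability estimates on bounded domains are given in [7, 8]. The results in [5–8] do not identify the constant. In our problem $K$ and $N$ do not commute, and the state may concentrate at the boundary.

Call a curve $X(\theta)=x+v\sin\theta+\mathbf a(1-\cos\theta)$ which stays in $\bar\Omega$ an *inscribed ellipse*. Let $s(x)$ be the largest speed $(A(x)^{-1}v\cdot v)^{1/2}$ with which such a curve can pass through $x$. Let $\hat\sigma$ be the minimax $L^2$-error over all measurable estimates, and let $\nu$ be as in the abstract. Theorem 4.6 gives the following as the noise level tends to zero.

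- If the flux is known, then on every bounded convex domain
$$\hat\sigma\sim\nu^{-2}\max_{\bar\Omega}s^2 .$$
- If both the input and the flux are uncertain, and $\partial\Omega$ is smooth (up to finitely many corners if $d=2$), then
$$\hat\sigma\sim\nu^{-3/2}\sup_{\partial\Omega}\frac{s^{3/2}}{\sqrt2\,(A\mathbf n\cdot\mathbf n)^{1/4}} .$$
- In both cases the estimate of [1] is asymptotically within a factor $\sqrt5/2$ of the optimum. It becomes asymptotically optimal when its regularisation parameter is enlarged by a logarithmic factor.

The same method covers weighted errors and Gaussian white noise. We are not aware of earlier results giving either constant or the exponent $3/2$.

Several ingredients are borrowed. The reduction to a modulus of continuity is classical [9, 10], and polynomial approximation underlies [5, 6]. Inscribed ellipses were used by Sarantopoulos [11] to prove Bernstein inequalities, and were related to pluripotential theory in [12–14]. Passing from polynomials to band-limited functions by rescaling is familiar in approximation theory, see [15]. Our worst-case states resemble Gaussian beams [16] and the oscillating solutions used in boundary determination [17]. The new steps are a sharp a priori estimate, valid up to the boundary, for solutions almost orthogonal to polynomials (Theorem 4.4), and the construction of exactly orthogonal solutions which saturate it (Theorem 4.5).

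Section 2 collects background, and Section 3 states the problem. The results are proved in Section 4. Section 5 applies them to the example of [1], and Section 6 concludes.

**Notation.** $\|\cdot\|_E$ is the norm of $L^2(E)$. We omit $E$ when it is clear, and write $\|\cdot\|_\partial$ for $E=\partial\Omega$. The norm of $C(\bar\Omega)$ is $\|\cdot\|_\infty$. The dot product is bilinear, also on $\mathbb C^d$. $\mathcal P_n$ is the space of complex polynomials of total degree at most $n$. We write $\hat g(\xi)=\int g(u)e^{-i\xi\cdot u}du$. Positive constants $c,C$ may change from line to line and do not depend on polynomial degrees or on the noise level.

## 2. The Neumann problem and inscribed ellipses

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with outer normal $\mathbf n$. Let $A\in C^1(\bar\Omega)$ take symmetric positive definite values, and let $\mu>0$. For $f=[f_0,f_1]\in L^2(\partial\Omega)\times L^2(\Omega)$ there is a unique $\varphi=Sf\in H^1(\Omega)$ such that
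$$\int_\Omega(A\nabla\varphi\cdot\nabla\psi+\mu\varphi\psi)=\int_{\partial\Omega}f_0\psi+\int_\Omega f_1\psi\qquad\forall\psi\in H^1(\Omega).\tag{2.1}$$
We regard $S$ as a bounded operator into $L^2(\Omega)$.

Inscribed ellipses may degenerate to segments or points. Define
$$\mathcal E=\{(X(0),X'(0)):X\text{ an inscribed ellipse}\},\qquad s(x)=\max_{(x,v)\in\mathcal E}(A(x)^{-1}v\cdot v)^{1/2}.$$
Since $|v|,|\mathbf a|\le\frac12\operatorname{diam}\Omega$, the set $\mathcal E$ is compact. If $x\in\partial\Omega$, then $v$ is parallel to every supporting hyperplane at $x$. In particular, $s=0$ at a *corner* of a planar domain, that is, at a point with more than one supporting line.

If $p\in\mathcal P_n$, then $p\circ X$ is a trigonometric polynomial of degree at most $n$. The maximum principle therefore gives, for $t\ge0$,
$$|p(X(it))|\le e^{nt}\|p\|_\infty,\qquad X(it)=x+iv\sinh t+\mathbf a(1-\cosh t).\tag{2.2}$$

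Let $\mathcal V(z)=\sup\{n^{-1}\log|p(z)|:n\ge1,\ p\in\mathcal P_n,\ \|p\|_\infty\le1\}$ be the extremal function of $\bar\Omega$. It is continuous on $\mathbb C^d$, and for $t>0$ the set $D_t=\{\mathcal V<t\}$ is a bounded open neighbourhood of $\bar\Omega$. We use three published facts.

- **(P1)** (Siciak; see [18, Theorem 1.1].) If $F$ is holomorphic on $D_t$, then $\limsup_n(\inf_{p\in\mathcal P_n}\|F-p\|_\infty)^{1/n}\le e^{-t}$.
- **(P2)** (Burns, Levenberg and Ma'u [12, 13]; see [14, §§1–2].) Every $z\in\mathbb C^d$ equals $X(i\mathcal V(z))$ for some inscribed ellipse $X$.
- **(P3)** (Markov's inequality [19].) $\|\nabla p\|_\infty\le Cn^2\|p\|_\infty$ for $p\in\mathcal P_n$.

By (P1) and the uniform boundedness principle, for $0<t'<t$ there is $C$ such that
$$\inf_{p\in\mathcal P_n}\|F-p\|_\infty\le Ce^{-nt'}\sup_{D_t}|F|\tag{2.3}$$
for all $n$ and all bounded holomorphic $F$ on $D_t$.

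## 3. Problem statement

Let $\mathcal O\subset\mathbb R^d$ be nonempty, bounded and open, and let $\ell>0$. Define $K:L^2(\Omega)\to L^2(\mathcal O)$ by
$$K\varphi(x)=\int_\Omega e^{-|x-z|^2/(2\ell^2)}\varphi(z)\,dz .$$
The observations are $y(t)=c(t)K\varphi+\eta(t)$ for $0<t<T$. As in [1], the noise satisfies
$$E\eta(t)=0,\qquad\int_0^Tq(t)E\|\eta(t)\|^2dt\le\gamma_T^2,\tag{3.1}$$
where $q>0$ and $0<\omega(T):=\int_0^Tqc^2\,dt<\infty$. The *noise level* is $\varepsilon=\gamma_T\,\omega(T)^{-1/2}$.

The state is $\varphi=Sf$ with real data $f\in G$. We consider two cases.

- **(I) Known flux.** $G=\{f_0=0,\ \|f_1\|\le1\}$, and nothing more is assumed about $\Omega$. In this case $S$ is restricted to $f_0=0$, and terms involving the flux are omitted below.
- **(II) Uncertain flux.** $G=\{\|f_0\|_\partial^2+\|f_1\|^2\le1\}$. The boundary is $C^\infty$, except that for $d=2$ it may have finitely many corners.

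We estimate $b\varphi$, where $b\in C(\bar\Omega)$ is a given real weight.

**Definition 3.1.** An *estimate* is any measurable function $L$ of the observations with values in $L^2(\Omega)$. Its worst-case error $\sigma(L)$ and the *minimax error* $\hat\sigma$ are given by
$$\sigma^2(L)=\sup_{f\in G,\ \eta\text{ as in (3.1)}}E\|b\varphi-L(y)\|^2,\qquad\hat\sigma=\inf_L\sigma(L).$$

Our goal is the behaviour of $\hat\sigma$ as $\varepsilon\to0$. It is described by
$$\nu(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\Lambda_1=\max_{\bar\Omega}|b|s^2,\qquad\Lambda_0=\sup_{\partial\Omega}\frac{|b|\,s^{3/2}}{\sqrt2\,(A\mathbf n\cdot\mathbf n)^{1/4}},$$
where corners are excluded from the supremum. We put $(\rho,\Lambda)=(2,\Lambda_1)$ in case (I) and $(\rho,\Lambda)=(3/2,\Lambda_0)$ in case (II).

## 4. Main results

We first show that the states which are hard to observe are those almost orthogonal to polynomials of degree about $\nu$, up to a fixed weight. We then bound such states from above, construct extremal ones, and deduce the minimax error.

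### 4.1. Observations and polynomial moments

Let $w(z)=e^{-z\cdot z/(2\ell^2)}$, an entire function without zeros, and define
$$r_n(\varphi)=\sup\Big\{\Big|\int_\Omega w\varphi p\Big|:p\in\mathcal P_n,\ \|p\|_\infty\le1\Big\}.$$

**Proposition 4.1.** *There is $C$ such that, for all $\varphi\in L^2(\Omega)$ and $n\le k$,*
$$r_n(\varphi)\le n!\,C^{k+1}\big(\|K\varphi\|+\|\varphi\|/k!\big),\tag{4.1}$$
$$r_n(\varphi)=0\ \Longrightarrow\ \|K\varphi\|\le C^{n+1}\|\varphi\|/n!.\tag{4.2}$$

*Proof.* The kernel of $K$ is $w(x)w(z)e^{x\cdot z/\ell^2}$. Truncating the exponential series at order $k$ gives the operator
$$K_k\varphi(x)=w(x)\sum_{|\alpha|\le k}\frac{m_\alpha x^\alpha}{\ell^{2|\alpha|}\alpha!},\qquad m_\alpha=\int_\Omega w\varphi z^\alpha dz .$$
The Hilbert–Schmidt norm of $K-K_k$ is at most $C^{k+1}/k!$. This proves (4.2).

For a fixed cube $Q$, the sum of the moduli of the coefficients of $p\in\mathcal P_k$ is at most $C^{k+1}\|p\|_Q$, as one sees by expanding $p$ in products of Legendre polynomials. Apply this to $K_k\varphi/w$ on a cube in $\mathcal O$. For $|\alpha|\le k$ we get
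$$|m_\alpha|\le\alpha!\,C^{k+1}(\|K\varphi\|+\|\varphi\|/k!).$$
Applying it once more to $p\in\mathcal P_n$ on a cube in $\Omega$ gives (4.1). ∎

Define
$$\mathcal W=\{(y,\xi)\in\mathbb R^d\times\mathbb R^d:|\xi\cdot v|<1\text{ whenever }(y,v)\in\mathcal E\}.$$
This set is open because $\mathcal E$ is compact. The next proposition says that a function with small $r_n$ has almost no frequency $n\xi$ near $y$ when $(y,\xi)\in\mathcal W$.

**Proposition 4.2.** *For every compact $\mathcal U\subset\mathcal W$ there are $c,C>0$ such that, for all $(y,\xi)\in\mathcal U$, all $n$ and all $\varphi\in L^2(\Omega)$,*
$$\Big|\int_\Omega\varphi(x)e^{-in\xi\cdot x-n|x-y|^2}dx\Big|\le C\big(e^{-cn}\|\varphi\|+r_n(\varphi)\big).$$

*Proof.* By compactness there are $\kappa\in(0,1)$ and $r>0$ such that $|\xi\cdot v|\le\kappa$ whenever $(y,\xi)\in\mathcal U$, $(x,v)\in\mathcal E$ and $|x-y|\le r$. Fix $\kappa<\kappa'<\kappa''<1$.

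By (P2), every $z\in D_t$ has $\operatorname{Re}z=x+O(t^2)$ and $\operatorname{Im}z=v\sinh\tau$ for some $(x,v)\in\mathcal E$ and $0\le\tau<t$. Hence
$$\operatorname{Re}\big[-i\xi\cdot z-(z-y)\cdot(z-y)\big]\le|\xi\cdot v|\,t-|x-y|^2+O(t^2).$$
Fix $t$ sufficiently small. The right side is then at most $\kappa't$ if $|x-y|\le r$, and it is negative otherwise.

Thus $F(z)=e^{-in\xi\cdot z-n(z-y)\cdot(z-y)}/w(z)$ is bounded by $Ce^{n\kappa't}$ on $D_t$. By (2.3) with $t'=\kappa''t$, there is $p\in\mathcal P_n$ with $\|F-p\|_\infty\le Ce^{-cn}$, and so $\|p\|_\infty\le C$. The integral in question equals $\int w\varphi(F-p)+\int w\varphi p$. ∎

### 4.2. A sharp a priori estimate

We start with constant coefficients on a possibly unbounded convex set.

**Proposition 4.3.** *Let $\Gamma\subset\mathbb R^d$ be open and convex, let $A_0$ be symmetric positive definite, and let $s_0>0$. Suppose that $g\in H^1(\Gamma)$, that $\widehat{1_\Gamma g}=0$ a.e. on $\{A_0\xi\cdot\xi<s_0^{-2}\}$, and that*
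$$\int_\Gamma(A_0\nabla g-R)\cdot\nabla\psi=\int_{\partial\Gamma}F_0\psi+\int_\Gamma F_1\psi\qquad\forall\psi\in H^1(\Gamma).\tag{4.3}$$
*Here $R,F_0,F_1$ are square integrable, and $F_0=0$ unless $\Gamma$ is a half-space with unit normal $\mathbf n$. Then*
$$\|g\|\le\frac{s_0^{3/2}}{\sqrt2\,(A_0\mathbf n\cdot\mathbf n)^{1/4}}\|F_0\|+s_0^2\|F_1\|+s_0\|A_0^{-1/2}R\|.$$

*Proof.* First let $A_0=I$. Suppose that $u\mapsto e\cdot u$ is bounded below on $\Gamma$, where $e\ne0$. On almost every line parallel to $e$, the function $\widehat{1_\Gamma g}$ is the Fourier transform of an $L^2$ function supported in a half-line. By the uniqueness theorem for Hardy spaces, it vanishes a.e. on the line if it does so on an interval. Hence, if $\widehat{1_\Gamma g}$ vanishes a.e. on an open set $U$, it vanishes a.e. on $U+\mathbb Re$.

Let $Y$ be the span of all such vectors $e$. Repeating the argument shows that $g$ belongs to the closed subspace
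$$\mathcal X=\{\psi\in H^1(\Gamma):\widehat{1_\Gamma\psi}=0\text{ a.e. on }\{|\xi|<1/s_0\}+Y\}.$$
Since $\Gamma$ is an intersection of half-spaces, it is invariant under translations from $Y^\perp$. Derivatives along $Y^\perp$ therefore commute with extension by zero. Plancherel's theorem gives $\|\psi\|\le s_0\|\nabla\psi\|$ on $\mathcal X$.

By the Lax–Milgram lemma, $g=g_0+g_1+g_2$, where the summands lie in $\mathcal X$ and solve (4.3), tested on $\mathcal X$, with only $F_0$, only $F_1$ and only $R$ respectively. Testing with $g_1$ and $g_2$ gives $\|g_1\|\le s_0^2\|F_1\|$ and $\|g_2\|\le s_0\|R\|$. For $\Gamma=\{u_d>0\}$, the tangential Fourier transform of $g_0$ is
$$1_{\{|\xi'|\ge1/s_0\}}\,|\xi'|^{-1}e^{-|\xi'|u_d}\hat F_0(\xi').$$
Hence $\|g_0\|^2\le s_0^3\|F_0\|^2/2$.

For general $A_0$, substitute $u=A_0^{1/2}u^*$. The volume element acquires the factor $\det A_0^{1/2}$, and the surface element acquires the factor $(A_0\mathbf n\cdot\mathbf n)^{-1/2}\det A_0^{1/2}$. This gives the stated constants. ∎

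**Theorem 4.4.** *Assume (I) or (II), and let $\kappa_0>\Lambda_0$, $\kappa_1>\Lambda_1$. For all sufficiently large $n$, every real solution $\varphi=Sf$ with $r_n(\varphi)\le e^{-n}\|\varphi\|$ satisfies*
$$\|b\varphi\|\le\kappa_0n^{-3/2}\|f_0\|_\partial+\kappa_1n^{-2}\|f_1\|.$$

*Proof.* Replacing $b$ by $|b|$ plus a small constant, we may assume $b>0$. Then $\Lambda_0,\Lambda_1>0$, as small inscribed circles show. Fix $\lambda>1$ with $\lambda^3\Lambda_i\le\kappa_i$.

Suppose that the assertion fails along a sequence $n\to\infty$. Put $h=1/n$ and normalise $\|\varphi\|=1$. Then
$$\lambda^2\big(\Lambda_0h^{3/2}\|f_0\|_\partial+\Lambda_1h^2\|f_1\|\big)\le\|b\varphi\|-c_0,\qquad c_0=(1-\lambda^{-1})\min b.\tag{4.4}$$
Take $\psi=\varphi$ in (2.1), and use (4.4) and the trace inequality $\|\varphi\|_\partial^2\le C\|\varphi\|\|\varphi\|_{H^1}$. This gives
$$(h\|\varphi\|_{H^1})^2\le C+C(h\|\varphi\|_{H^1})^{1/2},$$
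so $h\|\varphi\|_{H^1}\le C$. Since $\Omega$ is Lipschitz, Stein's extension operator extends $\varphi$ to $\mathbb R^d$ with $\|\varphi\|_{\mathbb R^d}+h\|\nabla\varphi\|_{\mathbb R^d}\le C$.

*Step 1: localisation.* Let $0<\varrho<(1-\lambda^{-1})/\operatorname{diam}\Omega$. Take a real Schwartz function $\chi$ with $\|\chi\|=1$ and $\hat\chi$ supported in $\{|\xi|\le\varrho\}$. Then $\|\nabla\chi\|\le\varrho$. Put $\chi_h(u)=\chi(u)e^{-h|u|^2}$, so that $\chi_h\to\chi$ in $H^1$.

For $y\in\mathbb R^d$ let $\Omega_y=(\Omega-y)/h$, and define functions of $u$ by
$$g_y=\chi_h\varphi,\quad F_0=h\chi_hf_0,\quad F_1=h^2\chi_h(f_1-\mu\varphi)-hA\nabla\varphi\cdot\nabla\chi_h,\quad R=\varphi A\nabla\chi_h .$$
Here and below $\varphi,\nabla\varphi,f_i,A,b$ are evaluated at $y+hu$. Equation (2.1) becomes
$$\int_{\Omega_y}(A\nabla g_y-R)\cdot\nabla\psi=\int_{\partial\Omega_y}F_0\psi+\int_{\Omega_y}F_1\psi,\qquad\psi\in C_c^\infty(\mathbb R^d).\tag{4.5}$$
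Let $C_0=\lambda\max b\cdot\max s\cdot\max\|A^{-1/2}\|$. For $\alpha>0$ put
$$Z(y)=\|g_y\|_{H^1(\mathbb R^d)}+\||u|g_y\|_{\mathbb R^d},$$
$$P(y)=\lambda^2\Lambda_0\|F_0\|_{\partial\Omega_y}+\lambda^2\Lambda_1\|F_1\|_{\Omega_y}+C_0\|R\|_{\Omega_y}+\alpha Z(y)+he^{-|y|^2}.$$

We compute norms in $L^2(\mathbb R^d,dy)$ by Fubini's theorem. The norm of $\|bg_y\|_{\Omega_y}$ is $\|\chi_h\|\|b\varphi\|$, and that of $\|F_0\|_{\partial\Omega_y}$ is $\|\chi_h\|h^{3/2}\|f_0\|_\partial$. The norms of $\|F_1\|_{\Omega_y}$, $\|R\|_{\Omega_y}$ and $Z$ are at most
$$h^2\|f_1\|+C\varrho+o(1),\qquad C\varrho+o(1),\qquad C_\chi,$$
respectively, where $C$ does not depend on $\chi$. By (4.4) and Minkowski's inequality,
$$\|P\|_{L^2(dy)}\le\|b\varphi\|-c_0+C\varrho+\alpha C_\chi+o(1).$$
Fix first $\varrho$ and $\chi$, and then $\alpha$, so that $C\varrho+\alpha C_\chi<c_0$. For large $n$ there is then a point $y_n$ with
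$$P(y_n)<\|bg_{y_n}\|_{\Omega_{y_n}}.\tag{4.6}$$
The term $\alpha Z$ in (4.6) forces $\operatorname{dist}(y_n,\Omega)\le Ch$, so we may assume $y_n\to y_0\in\bar\Omega$. The last term of $P$ then gives $Z(y_n)\ge ch$.

*Step 2: the limit.* Divide $g_{y_n},F_0,F_1,R$ by $Z(y_n)$. By (4.6) the resulting data are bounded in $L^2$. Along a subsequence the following hold.

- The normalised $g_{y_n}$ converge to some $g$, weakly in $H^1(\mathbb R^d)$ and strongly in $L^2(\mathbb R^d)$. This follows from Rellich's theorem and the weight $|u|$ in $Z$.
- $1_{\Omega_{y_n}}\to1_\Gamma$ a.e. for an open convex set $\Gamma$, by Blaschke's selection theorem.
- $F_1$ and $R$, extended by zero, converge weakly. We keep the same letters for the limits.

From (4.6) we get $b(y_0)\|g\|_\Gamma\ge\alpha$. In particular, $1_\Gamma g\ne0$.

Let $A_0=A(y_0)$ and $s_0=\lambda s(y_0)$, and suppose that $s_0^2A_0\xi\cdot\xi<1$. For $|\zeta|\le\varrho$ and $(y_0,v)\in\mathcal E$ we have
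$$|(\xi-\zeta)\cdot v|\le\lambda^{-1}+\varrho\operatorname{diam}\Omega<1 .$$
So for large $n$ the points $(y_n,\xi-\zeta)$ lie in a fixed compact subset of $\mathcal W$. Write $\chi$ as a Fourier integral and apply Proposition 4.2. Before normalisation, the Fourier transform of $1_{\Omega_{y_n}}g_{y_n}$ at $\xi$ is bounded by
$$Cn^d\sup_{|\zeta|\le\varrho}\Big|\int_\Omega\varphi(x)e^{-in(\xi-\zeta)\cdot x-n|x-y_n|^2}dx\Big|\le Cn^de^{-cn}.$$
Since $Z(y_n)\ge c/n$, it follows that $\widehat{1_\Gamma g}=0$ a.e. on $\{s_0^2A_0\xi\cdot\xi<1\}$. As $1_\Gamma g\ne0$, we must have $s_0>0$. Thus $y_0$ is not a corner.

In case (II) two possibilities remain. If $\Gamma=\mathbb R^d$, the boundary term in (4.5) vanishes for each $\psi$ once $n$ is large. Otherwise $y_0\in\partial\Omega$, the set $\Gamma$ is a half-space with normal $\mathbf n(y_0)$, and $\partial\Omega_{y_n}\to\partial\Gamma$ locally in $C^1$. The boundary terms then converge, along a subsequence, to $\int_{\partial\Gamma}F_0\psi$, where $\|F_0\|_{\partial\Gamma}$ is at most the lower limit of the norms.

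In all cases (4.5) yields (4.3), first for $\psi\in C_c^\infty(\mathbb R^d)$ and then on $H^1(\Gamma)$ by density. Proposition 4.3 gives
$$b(y_0)\|g\|_\Gamma\le\lambda^2\Lambda_0\|F_0\|+\lambda^2\Lambda_1\|F_1\|+C_0\|R\|.$$
By (4.6) and weak lower semicontinuity, the right side is at most $b(y_0)\|g\|_\Gamma-\alpha$. This is a contradiction. ∎

### 4.3. Worst-case states

Neither constant in Theorem 4.4 can be lowered, even if exact orthogonality is required.

**Theorem 4.5.** *Assume (I) or (II), and let $\Lambda'<\Lambda$. For all sufficiently large $n$ there is $f\in G$ such that $r_n(Sf)=0$ and $\|b\,Sf\|\ge\Lambda'n^{-\rho}$.*

*Proof.* We may assume $\Lambda'>0$. Steps 1–4 treat case (II), and Step 5 treats case (I).

Choose $\lambda>1$, a smooth boundary point $x_0$, and an inscribed ellipse $X$ with $X(0)=x_0$ and $X'(0)=v$, such that
$$\frac{|b(x_0)|\,s_0^{3/2}}{\sqrt2\,a_0^{1/4}}>\lambda^{3/2}\Lambda',\qquad A_0=A(x_0),\quad s_0^2=A_0^{-1}v\cdot v,\quad a_0=A_0\mathbf n\cdot\mathbf n.\tag{4.7}$$
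Take $x_*\in\Omega$ and replace $X$ by a convex combination of $X$ and $x_0+\frac12(x_*-x_0)(1-\cos\theta)$. Give the second curve a positive weight small enough to preserve (4.7). The distance to $\partial\Omega$ is concave on $\bar\Omega$, so now
$$\operatorname{dist}(X(\theta),\partial\Omega)\ge c(1-\cos\theta).\tag{4.8}$$
Choose orthonormal coordinates $x=(x',x_d)$ with $x_0=0$, $v=|v|e_1$ and $\mathbf n(x_0)=-e_d$. Near $0$ we have $\Omega=\{x_d>H(x')\}$, where $H\ge0$ is smooth and $H(0)=0$.

*Step 1: a boundary layer.* Put
$$\xi=A_0^{-1}v/s_0^2,\qquad\tau=s_0^{-1}a_0^{-1/2},\qquad\zeta=\xi+i\tau e_d .$$
Since $v_d=0$, we have
$$\zeta\cdot v=1,\qquad A_0\zeta\cdot\zeta=0,\qquad A_0\zeta\cdot e_d=i\tau a_0\ne0 .$$
Let $\Phi(x)=\zeta\cdot x+i\,x'\cdot x'+x_d\,l(x)$, where $l$ is a complex linear form. Its contribution to the linear part of $A\nabla\Phi\cdot\nabla\Phi$ at $0$ is
$$2\big[(A_0\zeta\cdot e_d)\,l(x)+x_d\,l(A_0\zeta)\big].$$
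If this vanishes identically, then $l$ is a multiple of $x_d$, and substituting back gives $l=0$. The map is therefore bijective on linear forms. Choose $l$ so that $A\nabla\Phi\cdot\nabla\Phi=o(|x|)$.

Let $\chi_0$ be a smooth cutoff equal to $1$ near $0$, with support so small that
$$\operatorname{Im}\Phi\ge|x'|^2+\tau x_d/2\quad\text{on }\bar\Omega\cap\operatorname{supp}\chi_0.\tag{4.9}$$
Set $k=\lambda n$ and $\varphi=\chi_0e^{ik\Phi}/w$. This function solves (2.1) with $f_0=A\nabla\varphi\cdot\mathbf n$ and $f_1=N\varphi$. On the support of $\chi_0$,
$$|f_1|\le C\big(k^2|A\nabla\Phi\cdot\nabla\Phi|+k\big)|e^{ik\Phi}|.$$

Substitute $x=(k^{-1/2}u',k^{-1}u_d)$. Then $|e^{ik\Phi}|^2\to e^{-2|u'|^2-2\tau u_d}$, and the domain tends to $\{u_d>\frac12H''(0)u'\cdot u'\}$. Dominated convergence, justified by (4.9), gives $\|\varphi\|^2\asymp k^{-(d+1)/2}$ and
$$\|\varphi\|_\partial^2\sim2\tau k\|\varphi\|^2,\quad\|f_0\|_\partial\sim\tau a_0k\|\varphi\|_\partial,\quad\|f_1\|=o(k^{3/2})\|\varphi\|,\quad\|b\varphi\|\sim|b(0)|\|\varphi\|.$$
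Consequently
$$\frac{\|b\varphi\|}{\|f\|}\sim\frac{|b(0)|\,s_0^{3/2}}{\sqrt2\,a_0^{1/4}}\,k^{-3/2}.\tag{4.10}$$

*Step 2: polynomials on the complexified boundary.* Fix an even integer $J\ge4$. By Taylor's formula there is a real polynomial $\tilde H$ with $0\le\tilde H-H\le C|x'|^J$ near $0$. Put
$$\Psi(u)=(u',u_d+\tilde H(u')),\qquad\Theta(x)=x_d-\tilde H(x'),\qquad Q=[-r,r]^{d-1}\times[0,r].$$
We claim that, for sufficiently small $r>0$,
$$|p(\Psi(u+itv))|\le e^{nt}\|p\|_\infty\qquad(u\in Q,\ 0<t\le r,\ p\in\mathcal P_n).\tag{4.11}$$

Let $z=\Psi(u+itv)$ and $\mathbf a=X''(0)$. Consider the real ellipse
$$\tilde X(\theta)=\operatorname{Re}z+\frac{\operatorname{Im}z}{\sinh t}\sin\theta+\mathbf a(\cosh t-\cos\theta).$$
It satisfies $\tilde X(it)=z$, and it tends to $X$ locally uniformly on $\mathbb C$ as $(u,t)\to0$. By (2.2), it suffices to show that $\tilde X$ is inscribed.

By (4.8), the entire function $\Theta\circ X$ has a zero of order exactly two at $0$ and is positive at nearby real points. Fix a small disc $|\theta|\le\theta_0$ containing no other zero. For small $r$, Rouché's theorem shows that $\Theta\circ\tilde X-u_d$ has exactly two zeros in this disc.

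Since $v_d=0$, we have $\Theta(z)=u_d$. The two zeros are therefore $it$ and its conjugate $-it$, and neither is real. The function is positive at $\theta_0$, so $\Theta(\tilde X(\theta))>u_d\ge0$ on $[-\theta_0,\theta_0]$. Hence $\tilde X(\theta)\in\Omega$ there. For $\theta_0\le|\theta|\le\pi$ the same follows from (4.8) and the closeness of $\tilde X$ to $X$. This proves (4.11).

*Step 3: almost orthogonality.* Decrease $r$ so that $\Psi(Q)\subset\bar\Omega\cap\{\chi_0=1\}$. Let $p\in\mathcal P_n$ with $\|p\|_\infty\le1$. The Jacobian of $\Psi$ is $1$, so (4.9) gives
$$\int_\Omega w\varphi p=\int_Qe^{ik\Phi(\Psi(u))}p(\Psi(u))\,du+O(k^{-J/2}).$$
The error comes from the layer $H<x_d<\tilde H$, and from a region where the integrand is exponentially small.

As $(u,t)\to0$,
$$\partial_t\operatorname{Im}\Phi(\Psi(u+itv))\to\operatorname{Re}(\zeta\cdot v)=1 .$$
Decreasing $r$ again, we may assume that this derivative is at least $\lambda^{-1/2}$ for $u\in Q$ and $0\le t\le r$. By (4.9) and (4.11), the modulus of the entire integrand at $u+itv$ is at most
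$$\exp\big(-k|u'|^2-(\sqrt\lambda-1)nt\big).$$
In the variable $u_1$, replace $[-r,r]$ by the other three sides of the rectangle of height $r|v|$ above it. The bound is exponentially small on each of these sides. Since $J$ was arbitrary, $r_n(\varphi)$ decays faster than every power of $n$.

*Step 4: exact orthogonality.* Let $\vartheta$ be a standard even mollifier of radius $\varrho=c_1n^{-2}$, and let
$$\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge2\varrho\}.$$
By convexity, every point of $\bar\Omega$ is within $C\varrho$ of $\Omega'$. For small $c_1$, (P3) therefore gives $\|p\|_\infty\le2\max_{\Omega'}|p*\vartheta|$ on $\mathcal P_n$.

By the Hahn–Banach and Riesz theorems there is a measure $m$ on $\Omega'$, of total variation at most $2r_n(\varphi)$, such that $\int w\varphi p=\int(p*\vartheta)\,dm$ for all $p\in\mathcal P_n$. The function $\varphi_1=(\vartheta*m)/w$ lies in $C_c^\infty(\Omega)$ and satisfies
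$$r_n(\varphi-\varphi_1)=0,\qquad\|\varphi_1\|_{C^2}\le Cn^{2d+4}r_n(\varphi).$$
By Step 3, subtracting $\varphi_1$ does not affect (4.10).

The real and imaginary parts of $\varphi-\varphi_1$ both have $r_n=0$. For one of them, the ratio in (4.10) is at least as large as for $\varphi-\varphi_1$. Normalising its data and using (4.7) completes case (II).

*Step 5: case (I).* Shrink a maximising ellipse slightly towards an interior point. This gives an ellipse $X$ in the open set $\Omega$ and a number $\lambda>1$ with $|b(x_0)|s_0^2>\lambda^2\Lambda'$. Choose coordinates with $x_0=0$ and $v=|v|e_1$, and define $\xi$ as before. Take $\Phi(x)=\xi\cdot x+i\,x\cdot x$, and take $\chi_0$ supported in $\Omega$. Then $\varphi=\chi_0e^{ik\Phi}/w$ satisfies
$$f_0=0,\qquad\|f_1\|\sim k^2s_0^{-2}\|\varphi\|,\qquad\|b\varphi\|\sim|b(0)|\|\varphi\|.$$
Every ellipse close to $X$ is inscribed, so (4.11) holds with $\Psi$ the identity and $Q=[-r,r]^d$. Steps 3 and 4 now apply, with $\operatorname{Im}\Phi=|x|^2$ in place of (4.9). ∎

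### 4.4. The minimax error

Let $\mathcal K=KS$ and $\bar y=\omega(T)^{-1}\int_0^Tq\,c\,y\,dt$. For $\delta>0$ define the linear estimate
$$L_\delta=bS(\delta^2+\mathcal K^*\mathcal K)^{-1}\mathcal K^*\bar y .$$
For $\delta=\varepsilon$ this is $b\hat\varphi$, where $\hat\varphi$ is the estimate of [1] for ellipsoidal data, with the adjoint variable eliminated.

**Theorem 4.6.** *As $\varepsilon\to0$,*
$$\nu(\varepsilon)^2\,\hat\sigma\to\Lambda_1\ \text{ in case (I)},\qquad\nu(\varepsilon)^{3/2}\,\hat\sigma\to\Lambda_0\ \text{ in case (II)}.$$
*The same limits hold for $\sigma(L_\delta)$ with $\delta=\varepsilon\log^{d+2}(1/\varepsilon)$. Moreover,*
$$\limsup_{\varepsilon\to0}\nu(\varepsilon)^\rho\,\sigma(L_\varepsilon)\le\frac{\sqrt5}2\,\Lambda .$$

*Proof.* Define $M(\delta)=\sup\{\|b\,Sf\|:f\in G,\ \|\mathcal Kf\|\le\delta\}$. We first show that
$$\nu(\delta)^\rho M(\delta)\to\Lambda\qquad(\delta\to0).\tag{4.12}$$
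If $n\sim\theta\nu(\delta)$ for a fixed $\theta>0$, then Stirling's formula gives $n!=\delta^{-\theta+o(1)}$, while $C^n=\delta^{o(1)}$.

Let $0<\theta<1$, $n=\lfloor\theta\nu\rfloor$ and $k=\lceil\nu\rceil$. By (4.1), every $\varphi=Sf$ admitted in $M(\delta)$ has
$$r_n(\varphi)\le\delta^{1-\theta+o(1)}\le e^{-2n}$$
for small $\delta$. So either $\|\varphi\|<e^{-n}$, or Theorem 4.4 applies. Hence $\limsup\nu^\rho M\le\theta^{-\rho}\Lambda$.

Now let $\theta>1$ and $n=\lceil\theta\nu\rceil$. By (4.2), the states of Theorem 4.5 satisfy $\|K\varphi\|\le\delta^{\theta+o(1)}\le\delta$. Hence $\liminf\nu^\rho M\ge\theta^{-\rho}\Lambda$. Letting $\theta\to1$ proves (4.12).

*Lower bound.* Let $\varphi=Sf$ be admitted in $M(\delta)$, and write $K\varphi=\|K\varphi\|e$ with $\|e\|=1$. Take $\eta(t)=\varepsilon c(t)\zeta e$, where $\zeta$ is a standard normal variable. This noise satisfies (3.1).

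Under the states $\pm\varphi$, the observations are the same function of $\zeta\pm\|K\varphi\|/\varepsilon$. The total variation distance between the two laws is thus at most $\delta/\varepsilon$. For every estimate $L$,
$$\|L-b\varphi\|^2+\|L+b\varphi\|^2\ge2\|b\varphi\|^2 .$$
Integrating against the minimum of the two laws gives
$$\hat\sigma^2\ge(1-\delta/\varepsilon)M(\delta)^2 .$$
Take $\delta=\varepsilon/\log(1/\varepsilon)$. Then $\nu(\delta)\sim\nu(\varepsilon)$, and (4.12) gives $\liminf\nu(\varepsilon)^\rho\hat\sigma\ge\Lambda$.

*Upper bound.* We have $\bar y=\mathcal Kf+\bar\eta$ with $E\bar\eta=0$. The Cauchy–Schwarz inequality gives $E\|\bar\eta\|^2\le\varepsilon^2$. The error of $L_\delta$ is $bS(f'-f'')$, where
$$f'=\delta^2(\delta^2+\mathcal K^*\mathcal K)^{-1}f,\qquad f''=(\delta^2+\mathcal K^*\mathcal K)^{-1}\mathcal K^*\bar\eta .$$
By the spectral theorem,
$$\|f'\|\le1,\quad\|\mathcal Kf'\|\le\delta/2,\qquad\|f''\|\le\|\bar\eta\|/(2\delta),\quad\|\mathcal Kf''\|\le\|\bar\eta\|.$$
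Thus $\|bSf'\|\le M(2\delta)$ and $\|bSf''\|\le M(2\delta)\|\bar\eta\|/(2\delta)$. The cross term has zero mean, so
$$\sigma^2(L_\delta)\le\Big(1+\frac{\varepsilon^2}{4\delta^2}\Big)M(2\delta)^2 .$$
For both choices of $\delta$ in the statement, $\nu(2\delta)\sim\nu(\varepsilon)$. The remaining assertions follow from (4.12). ∎

The limits are the same in the usual statistical model.

**Corollary 4.7.** *Suppose instead that one observes $\bar y=K\varphi+\varepsilon\dot W$, where $\dot W$ is Gaussian white noise on $\mathcal O$. Then again $\nu(\varepsilon)^\rho\hat\sigma\to\Lambda$ in cases (I) and (II). The limit is attained by $L_\delta$ with $\delta=\varepsilon\log^{d+2}(1/\varepsilon)$.*

*Proof.* The bounds on the total variation distance and on the bias are unchanged. If $t_j$ are the singular values of $\mathcal K$, the variance of $L_\delta$ is at most
$$C\varepsilon^2\sum_jt_j^2(\delta^2+t_j^2)^{-2}.$$
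Take $n=\lceil\log(1/\delta)\rceil$. By the proof of Proposition 4.1, $\mathcal K$ is within Hilbert–Schmidt distance $C\delta$ of the operator $K_nS$, whose rank is at most $(n+1)^d$. The sum is therefore at most $C\delta^{-2}\log^d(1/\delta)$. So the variance is $O(\log^{-d-4}(1/\varepsilon))=o(\nu^{-4})$. ∎

## 5. Applications: pseudoinversion of the Gaussian kernel

Let $A=\beta I$ with a constant $\beta>0$, and let $b=1$. An oscillation along a diameter attains the bound $|v|\le\frac12\operatorname{diam}\Omega$. Hence, on every bounded convex domain,
$$\Lambda_1=\frac{(\operatorname{diam}\Omega)^2}{4\beta}.$$
In a ball of radius $R$, a great circle attains the same speed on the boundary, so $\Lambda_0=R^{3/2}/(\sqrt2\,\beta)$.

Now let $\Omega=(0,1)^2$. Each coordinate of an ellipse is a harmonic oscillation. If its range is $[x_-,x_+]\subset[0,1]$, then
$$v_i^2=(x_i-x_-)(x_+-x_i)\le x_i(1-x_i).$$
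Equality can be attained in both coordinates at once. Therefore
$$s(x)^2=\frac{x_1(1-x_1)+x_2(1-x_2)}\beta,\qquad\Lambda_1=\frac1{2\beta},\qquad\Lambda_0=\frac1{4\beta}.$$
With known flux, the worst-case states of Theorem 4.5 concentrate at the centre and oscillate along a diagonal. With uncertain flux, they concentrate at the midpoint of a side and oscillate along that side.

The experiment of [1] uses this square, with $\mathcal O=\Omega$, $\ell=10$, $q=1$ and a constant $\gamma_T$. Its function $c$ is the indicator of $\bigcup_n[n-n^{-1/2},n]$. Hence $\omega(T)\sim2\sqrt T$ and $\log(1/\varepsilon)\sim\frac14\log T$. Theorem 4.6 gives, as $T\to\infty$,
$$\hat\sigma\sim\frac8\beta\Big(\frac{\log\log T}{\log T}\Big)^2\quad\text{for known flux, as in [1]},$$
$$\hat\sigma\sim\frac2\beta\Big(\frac{\log\log T}{\log T}\Big)^{3/2}\quad\text{for uncertain flux}.$$
So the estimate of [1] does converge uniformly over $G$, although the sufficient condition given there fails. No preconditioner and no nonlinear procedure can improve its worst-case error asymptotically by more than the factor $\sqrt5/2$. This does not conflict with the small error reported in [1], which concerns one smooth state at one noise level.

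## 6. Conclusion

For Neumann problems on convex domains observed through a Gaussian kernel, the leading term of the minimax error is determined by inscribed ellipses. It does not depend on the width of the kernel, on the observation window or on $\mu$. Under the boundary regularity in (II), uncertainty in the flux lowers the exponent of the unweighted error from $2$ to $3/2$.

Three questions are not settled here. The first is uncertain flux on domains with edges in dimension $d\ge3$. The second is uncertain flux with an exactly known input, since the states of Theorem 4.5 use a small nonzero $f_1$. The third is whether the factor $\sqrt5/2$ for the unmodified estimate of [1] is sharp.
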